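\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mfM}{\mathfrak{M}}
\newcommand{\mfG}{\mathfrak{G}}
\newcommand{\Dtv}{D_{tv}}
\newcommand{\DM}{D_{\mathfrak{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{Generic stability of optimal filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

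\begin{abstract}
An optimal filter is stable if the influence of its prior disappears with time. Crisan, L\'opez-Yela and M\'iguez proved that state space models with sufficiently regular transition densities are pointwise limits of stable models. We remove the regularity assumptions and replace pointwise by uniform convergence. For any model with bounded potentials, and any fixed observation sequence for which the filter is defined, changing each transition kernel by at most $\eps$ in total variation makes the filter exponentially stable, uniformly in the prior and the starting time. Moreover, the exponentially stable models contain an open dense set for the uniform metric, so unstable models are nowhere dense. In the worst case, the best rate attainable by a perturbation of size $\eps$ is $1-\eps$ and the best forgetting time is $(1+o(1))\eps^{-1}\log(1/\eps)$. The stabilising kernels depend on future observations. A window of order $\eps^{-1}\log(1/\eps)$ suffices for exponential stability, and one of order $\eps^{-1}$ can be necessary. If the observations are generated by the model, a causal perturbation leaves the filter exactly unchanged and forgets each fixed prior almost surely at rate $1-\eps$.
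\end{abstract}

\section{Introduction}

\subsection{State space models and optimal filters}

Consider a Markov chain $\{X_t\}_{t\ge0}$, the \emph{signal}, which is seen only through observations $\{Y_t\}_{t\ge1}$ that are independent given the signal. Once the observed values $y_1,y_2,\ldots$ are fixed, inference about the signal rests on three objects: the law $\pi_0$ of $X_0$, the transition kernels $\kappa=\{\kappa_t\}_{t\ge1}$, and the \emph{potentials} $g=\{g_t\}_{t\ge1}$, where $g_t(x)$ is proportional to the density of $y_t$ given $X_t=x$. Following \cite{CLM}, we call $\mS=\{\pi_0,\kappa,g\}$ a \emph{state space model} and assume that each potential is bounded.

The \emph{optimal filter} $\pi_t$ is the law of $X_t$ given $y_1,\ldots,y_t$. It is the image of $\pi_0$ under a nonlinear operator $\Phi_{t|0}$ determined by $\kappa$ and $g$.

\subsection{Stability of the optimal filter}

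The filter is \emph{stable} if $\Phi_{t|0}(\mu)$ and $\Phi_{t|0}(\nu)$ merge in total variation for all priors $\mu$ and $\nu$. A numerical scheme makes a new error at every step, so the form of stability that matters for approximation is one with a rate, valid from every starting time \cite{DG,DelMoral}.

Most of the literature gives conditions under which a particular model is stable. These include mixing of the kernels \cite{DG,LO}, local Doeblin and drift conditions \cite{DFMP,DHJ}, and ergodicity of the signal together with non-degenerate observations \cite{vH}. The criteria of \cite{CV,BCG} apply to general time-inhomogeneous models. They yield an exponential rate when a minorising measure carries a fixed fraction of the largest possible likelihood, for all future horizons at once. More recently, the authors of \cite{DGer} obtained forgetting and time-uniform perturbation bounds for models confined by their potentials, and the authors of \cite{GACM} refined the averaged contraction estimates of \cite{MY} for random observations.

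The question of how common stable filters are was raised by Crisan, L\'opez-Yela and M\'iguez \cite{CLM}, and theirs is the closest earlier work. They consider models with positive potentials, uniformly Lipschitz conditional means, and transition densities that are uniformly bounded above and have a positive radial lower bound. By truncating the potentials, they show that every such model is a limit of stable models in a topology of pointwise convergence \cite[Theorem 4.6]{CLM}. That theorem gives no rate of forgetting. They also define a uniform metric $\DM$ on models. Convergence in $\DM$, and approximation of the filters uniformly over time, are obtained under additional tail conditions \cite[Lemma 3.1 and Section 6]{CLM}. We know of no later result on the size of the set of stable models.

For Markov operators, which correspond to constant potentials, generic mixing is well studied; see \cite{BK,Pulka} and their references. In that case it is enough to mix each kernel with a fixed probability measure. This fails for filters, because the potentials can amplify the unmixed part faster than the mixing removes it (Proposition \ref{prLook}). Genericity results for dominated splittings, such as \cite{Doan}, concern compact operators and perturbations that need not preserve positivity, and do not apply here.

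\subsection{Contributions}

Let $\mfM$ be the set of all models with bounded potentials whose filters are well defined. Let $\beta_n(\mS)$ be the largest total variation distance between two filters run for $n$ steps, over all pairs of priors and all starting times. Our main result, Theorem \ref{thMain}, shows that for every $\mS\in\mfM$ and all $\eps,\theta\in(0,1)$ there is a model $\tilde\mS$, with the same prior and potentials, such that
\begin{equation}\label{eqIntro}
\DM(\mS,\tilde\mS)\le\eps
\quad\text{and}\quad
\beta_n(\tilde\mS)\le\frac{15\,n\log^2(n+2)}{\theta}\,\bigl(1-(1-\theta)\eps\bigr)^n
\quad\text{for all } n\ge1 .
\end{equation}
This strengthens the density theorem of \cite{CLM} in three respects. Nothing is assumed about the kernels, the approximation holds in the uniform metric, and the forgetting is exponential with constants that do not depend on the model. We complement it as follows.
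\begin{itemize}
\item[(a)] The exponentially stable models contain an open dense subset of $(\mfM,\DM)$. In fact, every ball of radius $\eps\le1$ contains a ball of such models of radius $c_*\eps^7$, where $c_*>0$ is an absolute constant (Theorem \ref{thGeneric}).
\item[(b)] In the worst case over $\mS$, the bound \eqref{eqIntro} gives the optimal rate, $1-\eps$, as $\theta\to0$. It also gives the optimal forgetting time, $(1+o(1))\eps^{-1}\log(1/\eps)$ as $\eps\to0$ (Theorem \ref{thSharp}).
\item[(c)] The kernels in \eqref{eqIntro} depend on the whole observation sequence. With weaker constants, it is enough to look $O(\eps^{-1}\log(1/\eps))$ steps ahead (Corollary \ref{coWindow}). No general scheme can work with a window of length at most $1/(30\eps)$ (Proposition \ref{prLook}).
\item[(d)] If the observations are generated by the model, a causal perturbation of size $\eps$ reproduces every $\pi_t$ exactly and forgets each deterministic prior at rate $1-\eps$, in mean and almost surely (Theorem \ref{thRandom}). For arbitrary fixed observations, stability cannot always be combined with closeness in $\DM$ and a small time-uniform error (Proposition \ref{prNo}).
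\end{itemize}

The construction resets the signal at random times. One part of the reset law charges, for each horizon, a state that nearly maximises the likelihood of the coming observations. The other part is a filter. Perturbations of this rank-one form include the reshaped kernels of \cite[Section 6]{CLM}, and the same paper notes that replacing a kernel by the predictive law preserves the filter. Similar mixing steps are used in online learning \cite{HW,BW}, and our slowly decaying weights over horizons are borrowed from universal coding \cite{Rissanen}. The new ingredients are the combination of the two resets and the averaged likelihood bound of Lemma \ref{lmAverage}.

\subsection{Organisation of the paper}

Section \ref{sBackground} contains definitions and standard estimates. The two resets are studied in Section \ref{sReset} and combined in Section \ref{sStable} to prove the main results. Section \ref{sExamples} gives the examples behind the lower bounds. Section \ref{sUniform} deals with approximation over an infinite horizon, and Section \ref{sConclusions} concludes. Three proofs are placed in appendices.

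\subsection{Notation}

\begin{itemize}
\item The state space $\mX$ is a Borel subset of $\mathbb{R}^d$, $\mP(\mX)$ is the set of probability measures on it, and $\delta_x$ is the unit mass at $x$.
\item Test functions $f$ are bounded and measurable. We write $\|f\|=\sup_x|f(x)|$ and $(f,\mu)=\int f\,d\mu$. If $f\ge0$ and $(f,\mu)>0$, then $f\cdot\mu$ is the probability measure proportional to $f\,d\mu$.
\item For a Markov kernel $\kappa_t$ we write $\kappa_t\mu=\int\kappa_t(\cdot|x)\mu(dx)$.
\item $\Dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, so that $|(f,\mu)-(f,\nu)|\le(\sup f-\inf f)\Dtv(\mu,\nu)$.
\item Objects attached to models $\mS'$, $\hat\mS$, $\tilde\mS$ carry the same accent. The natural logarithm is denoted by $\log$.
\end{itemize}

\section{State space models and optimal filters}\label{sBackground}

\subsection{The prediction-update operator}

Let $\mS=\{\pi_0,\kappa,g\}$, where each $g_t$ is non-negative, measurable and bounded. The bound may depend on $t$. The predictive measures and the filters are $\xi_t=\kappa_t\pi_{t-1}$ and $\pi_t=g_t\cdot\xi_t$. As in \cite{CLM}, $\mfM$ is the set of models with $(g_t,\xi_t)>0$ for all $t\ge1$.

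The prediction-update operator is $\Phi_t(\mu)=g_t\cdot\kappa_t\mu$, and $\Phi_{t|s}=\Phi_t\circ\cdots\circ\Phi_{s+1}$. We also use the linear operators and likelihood functions
\[
Q_tf(x)=\bigl(fg_t,\kappa_t(\cdot|x)\bigr),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad h_{s,t}=Q_{s,t}1,
\]
where empty compositions are the identity. Whenever $(h_{s,t},\mu)>0$,
\begin{equation}\label{eqFK}
\bigl(f,\Phi_{t|s}(\mu)\bigr)=\frac{(Q_{s,t}f,\mu)}{(h_{s,t},\mu)}
\quad\text{and}\quad
(h_{s,t},\mu)=\prod_{r=s}^{t-1}\bigl(Q_{r+1}1,\Phi_{r|s}(\mu)\bigr).
\end{equation}

We call $\mS$ \emph{proper} if $Q_t1(x)>0$ for all $t$ and $x$. This means that every $\Phi_t$ is defined on all of $\mP(\mX)$. We call $\mS$ \emph{uniformly proper} if
\[
\gamma(\mS):=\inf_{t\ge1}\inf_{x\in\mX}\frac{Q_t1(x)}{1+\|g_t\|}>0 .
\]

\subsection{The uniform metric on the set of models}

We equip $\mfM$ with the metric of \cite[Remark 2.3]{CLM}, which may take the value $+\infty$:
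\[
\DM(\mS,\mS')=\Dtv(\pi_0,\pi_0')+\sup_{t,x}\Dtv\bigl(\kappa_t(\cdot|x),\kappa_t'(\cdot|x)\bigr)+\sup_t\|g_t-g_t'\| .
\]

\begin{remark}
The density theorem of \cite{CLM} asks for convergence of the kernels and potentials at each fixed $(t,x)$. Such convergence does not control the distant future. For instance, replacing $\kappa_t(\cdot|x)$ by $\xi_t$ whenever $n$ divides $t$ preserves all the filters, erases the prior at time $n$, and gives kernels that converge pointwise to $\kappa$ as $n\to\infty$. The metric $\DM$ excludes constructions of this kind.
\end{remark}

\subsection{Stability}

For a proper model and $n\ge0$, put
\[
\beta_n(\mS)=\sup_{s\ge0}\ \sup_{\mu,\nu\in\mP(\mX)}\Dtv\bigl(\Phi_{s+n|s}(\mu),\Phi_{s+n|s}(\nu)\bigr),
\qquad
\Gamma_n(\mS)=\sup_{0\le t-s\le n}\frac{\sup_x h_{s,t}(x)}{\inf_x h_{s,t}(x)} .
\]
The sequence $\beta_n(\mS)$ is non-increasing, since $\Phi_{s+n+1|s}=\Phi_{s+n+1|s+1}\circ\Phi_{s+1}$.

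\begin{definition}
A model is \emph{stable} if it is proper and $\Dtv(\Phi_{t|0}(\mu),\Phi_{t|0}(\nu))\to0$ for all $\mu,\nu\in\mP(\mX)$. Otherwise it is \emph{unstable}. It is \emph{uniformly exponentially stable} (UES) if it is proper and $\beta_n(\mS)\le C\alpha^n$ for some $C<\infty$, some $\alpha\in(0,1)$ and all $n$.
\end{definition}

The following estimates are standard \cite{DG,DelMoral}. We include the short proofs.

\begin{lemma}\label{lmStandard}
Let $\mS$ be proper, $s\le t$ and $\mu,\nu\in\mP(\mX)$.
\begin{itemize}
\item[(i)] If $\Gamma_{t-s}<\infty$, then $\Dtv(\Phi_{t|s}(\mu),\Phi_{t|s}(\nu))\le\beta_{t-s}\Gamma_{t-s}\Dtv(\mu,\nu)$. In particular, if $\Gamma_N<\infty$ and $\beta_N\Gamma_N\le\frac12$ for some $N\ge1$, then $\beta_n\le2^{-\lfloor n/N\rfloor}$ for all $n$.
\item[(ii)] If $\gamma=\gamma(\mS)>0$, then
\[
\log\frac{(h_{s,t},\mu)}{(h_{s,t},\nu)}\le\frac1\gamma\sum_{r=s}^{t-1}\Dtv\bigl(\Phi_{r|s}(\mu),\Phi_{r|s}(\nu)\bigr).
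\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $h=h_{s,t}$. By \eqref{eqFK}, $\Phi_{t|s}(\mu)$ is the image of $h\cdot\mu$ under the Markov kernel $x\mapsto\Phi_{t|s}(\delta_x)$, whose Dobrushin coefficient is at most $\beta_{t-s}$. If $0\le f\le1$ and $c=(f,h\cdot\nu)$, then
\[
|(f,h\cdot\mu)-c|=\frac{|(h(f-c),\mu-\nu)|}{(h,\mu)}\le\Gamma_{t-s}\Dtv(\mu,\nu),
\]
because $h(f-c)$ takes its values in an interval of length $\|h\|$. This proves the first claim. The second follows by composing blocks of length $N$.

(ii) Use the product formula in \eqref{eqFK}. The $r$-th factors for $\mu$ and $\nu$ differ by at most $\|g_{r+1}\|\Dtv(\Phi_{r|s}(\mu),\Phi_{r|s}(\nu))$, and both are at least $\gamma\|g_{r+1}\|$.
\end{proof}

\section{Filters with resets}\label{sReset}

\subsection{Resetting a state space model}

\begin{definition}
Let $\mS\in\mfM$, let $a\in(0,1)$, and let $\rho=\{\rho_t\}_{t\ge0}$ be a sequence in $\mP(\mX)$. The model $\mS[a,\rho]$ has the prior and potentials of $\mS$ and the kernels
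\[
(1-a)\kappa_t(\cdot|x)+a\,\kappa_t\rho_{t-1},\qquad t\ge1 .
\]
\end{definition}

In other words, with probability $a$ the state is redrawn from $\rho_{t-1}$ before it moves. If $\mS'=\mS[a,\rho]$, then $\DM(\mS,\mS')\le a$ and
\begin{equation}\label{eqResetQ}
Q_t'f=(1-a)Q_tf+a\,(Q_tf,\rho_{t-1}).
\end{equation}
Hence $\gamma(\mS')\ge\gamma(\mS)$. Also $h_{0,t}'\ge(1-a)^th_{0,t}$, so $\mS'\in\mfM$. The new transition laws are mixtures of the old ones, so the existence of transition densities and any uniform upper bound on them are preserved.

The next lemma splits the new likelihood according to the time of the first reset.

\begin{lemma}\label{lmExpand}
Let $\mS'=\mS[a,\rho]$ and fix $t$. Put $c_t=1$ and, for $r<t$, put $\varphi_r=Q_{r+1}h_{r+1,t}'$ and $c_r=a(\varphi_r,\rho_r)$. Then
\begin{equation}\label{eqExpand}
h_{r,t}'=\sum_{k=r}^t(1-a)^{k-r}c_kh_{r,k}\quad(r\le t),
\qquad
\varphi_r=\sum_{k=r+1}^t(1-a)^{k-r-1}c_kh_{r,k}\quad(r<t),
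\end{equation}
and $c_r\le h_{r,t}'\le\|\varphi_r\|$ for $r<t$.
\end{lemma}

\begin{proof}
By \eqref{eqResetQ}, $h_{r,t}'=(1-a)\varphi_r+c_r$, which gives the last claim. We prove \eqref{eqExpand} by backward induction. The first identity is trivial for $r=t$. Applying $Q_{r+1}$ to the first identity at $r+1$ gives the second at $r$, and then $h_{r,t}'=(1-a)\varphi_r+c_r$ gives the first at $r$.
\end{proof}

The analysis turns on the ratio
\[
H_{r,t}=\frac{\|h_{r,t}\|}{(h_{r,t},\pi_r)}\in[1,\infty),
\]
which compares the best state at time $r$ with the filter as an explanation of $y_{r+1},\ldots,y_t$. Multiplying each $g_t$ by a positive constant changes neither $H_{r,t}$ nor $\Phi_{t|s}$.

\subsection{Resetting to the filter}

\begin{lemma}\label{lmSelf}
Let $\mS\in\mfM$ have filters $\pi=\{\pi_t\}_{t\ge0}$, let $q\in(0,1)$ and let $\mS'=\mS[1-q,\pi]$. Then $\mS'$ is proper and $\pi_t'=\pi_t$ for all $t$. Given $s\le t$ and $\mu\in\mP(\mX)$, put
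\[
L_t=\frac{(h_{s,t},\mu)}{(h_{s,t},\pi_s)},\qquad
Z_t=q^{t-s}L_t+(1-q)\sum_{r=s}^{t-1}q^{r-s}L_r,\qquad
W_t=\frac{q^{t-s}L_t}{Z_t}.
\]
Then
\begin{equation}\label{eqMixture}
\Phi_{t|s}'(\mu)=W_t\,\Phi_{t|s}(\mu)+(1-W_t)\,\pi_t,
\end{equation}
where the first term is omitted if $L_t=0$. Consequently, for all $\mu,\nu\in\mP(\mX)$,
\begin{equation}\label{eqSelfBound}
\Dtv\bigl(\Phi_{t|s}'(\mu),\Phi_{t|s}'(\nu)\bigr)\le\Bigl(1+(1-q)\sum_{r=s}^{t-1}\frac{q^{r-t}}{H_{r,t}}\Bigr)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Rescale the potentials so that $(g_t,\xi_t)=1$ for all $t$. Then $(Q_tf,\pi_{t-1})=(f,\pi_t)$, $L_t=(h_{s,t},\mu)$ and $H_{r,t}=\|h_{r,t}\|$. Equation \eqref{eqResetQ} becomes $Q_t'f=qQ_tf+(1-q)(f,\pi_t)$. Thus $Q_t'1\ge1-q$ and $(Q_t'f,\pi_{t-1})=(f,\pi_t)$, which proves the first two claims.

Next, we have
\[
Q_{s,t}'f=q^{t-s}Q_{s,t}f+(1-q)(f,\pi_t)\sum_{r=s}^{t-1}q^{r-s}h_{s,r}.
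\]
This is trivial for $t=s$, and the identity for $t+1$ follows by substituting $Q_{t+1}'f$ for $f$ in the identity for $t$. Integrating against $\mu$ and normalising gives \eqref{eqMixture}.

Finally, $L_t=(Q_{s,r}h_{r,t},\mu)\le H_{r,t}L_r$ for $s\le r<t$. Hence $W_t\le\bar W$, where $\bar W$ is the right-hand side of \eqref{eqSelfBound}. Both measures in \eqref{eqSelfBound} therefore dominate $(1-\bar W)\pi_t$, and their distance is at most $\bar W$.
\end{proof}

The bound \eqref{eqSelfBound} is of no use if $H_{r,t}$ grows much faster than $q^{r-t}$. A second reset prevents this.

\subsection{Resetting to states of nearly maximal likelihood}\label{ssUniversal}

Let $w=\{w_m\}_{m\ge1}$ be non-negative weights with sum one, and put
\[
A_n=\max_{1\le m\le n}\frac{1}{m\,w_m}\in[1,\infty].
\]
For $r\ge0$ and $m\ge1$ choose a point $x_{r,m}$, depending only on the function $h_{r,r+m}$, such that $h_{r,r+m}(x_{r,m})\ge\frac12\|h_{r,r+m}\|$. Define $u=\{u_r\}_{r\ge0}$ by
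\[
u_r=\sum_{m\ge1}w_m\,\delta_{x_{r,m}} .
\]
If $A_n<\infty$, then keeping only the term $m=k-r$ shows that
\begin{equation}\label{eqUniversal}
\|h_{r,k}\|\le2A_n\,(k-r)\,(h_{r,k},u_r)\qquad\text{for }1\le k-r\le n .
\end{equation}

\begin{lemma}\label{lmAverage}
Let $\mS\in\mfM$, $a\in(0,1)$ and $\hat\mS=\mS[a,u]$. If $t-s=n\ge1$ and $A_n<\infty$, then
\[
\sum_{r=s}^{t-1}\hat H_{r,t}\le\frac{2nA_n}{a}.
\]
\end{lemma}

\begin{proof}
Rescale the potentials so that $(g_j,\hat\xi_j)=1$ for all $j$. This preserves \eqref{eqUniversal} and gives $(\hat h_{j,t},\hat\pi_j)=1$ for $j\le t$. Take $c_k$ and $\varphi_r$ from Lemma \ref{lmExpand} applied to $\hat\mS$, and set
\[
p_{r,k}=a(1-a)^{k-r-1}c_k\,(h_{r,k},u_r),\qquad s\le r<k\le t .
\]
By Lemma \ref{lmExpand} and \eqref{eqUniversal},
\begin{equation}\label{eqHp}
\hat H_{r,t}=\|\hat h_{r,t}\|\le\|\varphi_r\|\le\frac{2A_n}{a}\sum_{k=r+1}^t(k-r)\,p_{r,k}.
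\end{equation}

One can read $p_{r,k}$ as the posterior probability that a stretch between resets starts at $r$ and ends at $k$. Such stretches do not overlap, so their total length should be at most $n$. To prove this, note that $(f,\hat\pi_j)=(1-a)(Q_jf,\hat\pi_{j-1})+a(Q_jf,u_{j-1})$. Iterating, we get for $f\ge0$ and $s<j\le t$ that
\[
(f,\hat\pi_j)\ge a\sum_{r=s}^{j-1}(1-a)^{j-r-1}(Q_{r,j}f,u_r).
\]
Take $f=\hat h_{j,t}$, expand it by \eqref{eqExpand}, and use $Q_{r,j}h_{j,k}=h_{r,k}$. The result is
\[
1\ge\sum_{r=s}^{j-1}\sum_{k=j}^tp_{r,k}.
\]
Now sum over $j=s+1,\ldots,t$. Each pair $(r,k)$ is counted $k-r$ times, so $\sum_{r<k}(k-r)p_{r,k}\le n$. Together with \eqref{eqHp}, this proves the lemma.
\end{proof}

\section{Stable approximate filters}\label{sStable}

\subsection{Stable approximation of an arbitrary model}

Fix $\mS\in\mfM$, numbers $\eps,\theta\in(0,1)$ and weights $w$. Let $u$ be as in Section \ref{ssUniversal} and let $\hat\pi$ be the sequence of filters of $\hat\mS=\mS[\theta\eps,u]$. The approximate model is
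\begin{equation}\label{eqTilde}
\tilde\mS=\mS\bigl[\eps,\ \theta u+(1-\theta)\hat\pi\bigr].
\end{equation}

\begin{theorem}\label{thMain}
For every $\mS\in\mfM$, the model \eqref{eqTilde} is proper, has the prior and potentials of $\mS$, and satisfies $\DM(\mS,\tilde\mS)\le\eps$. For every $n\ge1$ with $A_n<\infty$,
\begin{equation}\label{eqMain}
\beta_n(\tilde\mS)\le\frac{3nA_n}{\theta}\bigl(1-(1-\theta)\eps\bigr)^n
\qquad\text{and}\qquad
\Gamma_n(\tilde\mS)\le\frac{2nA_n}{\theta\eps}.
\end{equation}
In particular, if $w_m=1/\log_2(m+1)-1/\log_2(m+2)$, then \eqref{eqIntro} holds and $\tilde\mS$ is UES.
\end{theorem}

\begin{proof}
Put $a=\theta\eps$ and $q=(1-\eps)/(1-a)$, so that $(1-\theta)\eps\le1-q\le\eps$. Since
\[
q\,\hat\kappa_t(\cdot|x)+(1-q)\,\hat\kappa_t\hat\pi_{t-1}
=(1-\eps)\,\kappa_t(\cdot|x)+a\,\kappa_tu_{t-1}+(\eps-a)\,\kappa_t\hat\pi_{t-1},
\]
we have $\tilde\mS=\hat\mS[1-q,\hat\pi]$. By Lemma \ref{lmSelf} applied to $\hat\mS$, the model $\tilde\mS$ is proper and, for $t=s+n$ and all $\mu,\nu$,
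\[
\Dtv\bigl(\tilde\Phi_{t|s}(\mu),\tilde\Phi_{t|s}(\nu)\bigr)\le\frac1{1+\Sigma},
\qquad\text{where}\quad
\Sigma=(1-q)\sum_{r=s}^{t-1}\frac{q^{r-t}}{\hat H_{r,t}} .
\]
Let $z=q^{-n/2}$ and $B=2nA_n/\theta$. Then
\[
\sum_{r=s}^{t-1}q^{(r-t)/2}=\frac{z-1}{1-\sqrt q}\ge\frac{z-1}{1-q}.
\]
The Cauchy--Schwarz inequality and Lemma \ref{lmAverage} give
\[
\Sigma\ge(1-q)\,\frac{\bigl(\sum_rq^{(r-t)/2}\bigr)^2}{\sum_r\hat H_{r,t}}
\ge\frac{a\,(z-1)^2}{2nA_n(1-q)}\ge\frac{(z-1)^2}{B}.
\]
A second use of Cauchy--Schwarz gives $z^2=(1+(z-1))^2\le(1+B)(1+(z-1)^2/B)$. Therefore
\[
\frac{1}{1+\Sigma}\le(1+B)\,q^n\le\frac{3nA_n}{\theta}\bigl(1-(1-\theta)\eps\bigr)^n,
\]
which is the first bound in \eqref{eqMain}.

For the second bound, let $1\le t-s\le n$ and apply Lemma \ref{lmExpand} to \eqref{eqTilde}. The function $\varphi_s$ is a non-negative combination of the $h_{s,k}$ with $s<k\le t$, so \eqref{eqUniversal} gives $\|\varphi_s\|\le2nA_n(\varphi_s,u_s)$. Hence
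\[
\inf_x\tilde h_{s,t}(x)\ge c_s\ge\theta\eps\,(\varphi_s,u_s)\ge\frac{\theta\eps}{2nA_n}\|\varphi_s\|\ge\frac{\theta\eps}{2nA_n}\|\tilde h_{s,t}\| .
\]

Finally, the stated weights sum to one and satisfy $w_m\ge\log2/\bigl((m+2)\log^2(m+2)\bigr)$. Thus $A_n\le5\log^2(n+2)$, and \eqref{eqIntro} follows.
\end{proof}

\subsection{A finite window of future observations}

For $\eps\in(0,\frac12]$, define $N(\eps)=\lceil100\,\eps^{-1}\log(1/\eps)\rceil$.

\begin{corollary}\label{coWindow}
Let $\mS\in\mfM$, $\eps\in(0,\frac12]$ and $N=N(\eps)$. In \eqref{eqTilde} take $\theta=\frac12$, with $w_m$ proportional to $1/m$ for $m\le N$ and $w_m=0$ for $m>N$. Then $\tilde\kappa_t$ depends only on $\pi_0$ and on $\kappa_j,g_j$ for $j\le t+N-1$. Moreover,
\[
\Gamma_N(\tilde\mS)\le\frac{4N(1+\log N)}{\eps},\qquad
\beta_N(\tilde\mS)\Gamma_N(\tilde\mS)\le\frac18,\qquad
\beta_n(\tilde\mS)\le2^{-\lfloor n/N\rfloor}\quad\text{for all }n .
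\]
\end{corollary}

\begin{proof}
The measures $u_0,\ldots,u_{t-1}$, and hence also $\hat\pi_{t-1}$, involve only $\pi_0$ and the indices $j\le t+N-1$. This gives the first claim. We have $A_N=\sum_{m\le N}1/m\le1+\log N\le N$ and $N\le200\eps^{-2}$. So \eqref{eqMain} gives the bound on $\Gamma_N$ and
\[
\beta_N(\tilde\mS)\Gamma_N(\tilde\mS)\le24N^4\eps^{-1}e^{-\eps N/2}\le24\cdot200^4\,\eps^{41}\le24\cdot200^4\cdot2^{-41}<\tfrac18 .
\]
The last claim follows from Lemma \ref{lmStandard}(i).
\end{proof}

\subsection{Unstable models are nowhere dense}

It is a familiar fact that a contraction over blocks survives small perturbations; compare \cite{DG,LO}. We need a version with explicit constants.

\begin{lemma}\label{lmOpen}
Let $\mS$ have $\gamma=\gamma(\mS)>0$, let $N\ge1$ and $\Gamma=\Gamma_N(\mS)$, and assume that $\beta_N(\mS)\Gamma\le\frac18$. If $\eta=\DM(\mS,\mS')\le\gamma/(64N\Gamma^2)$, then $\mS'$ is uniformly proper,
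\[
\beta_n(\mS')\le2^{-\lfloor n/N\rfloor}\quad\text{for all }n,
\qquad\text{and}\qquad
\sup_{t\ge0}\Dtv(\pi_t,\pi_t')\le\frac{12N\Gamma^2}{\gamma}\,\eta .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{apOpen}.
\end{proof}

\begin{theorem}\label{thGeneric}
Let $\mfG$ be the set of models that are uniformly proper and UES.
\begin{itemize}
\item[(i)] $\mfG$ is open and dense in $(\mfM,\DM)$. In particular, the unstable models are nowhere dense.
\item[(ii)] There is an absolute constant $c_*>0$ such that every closed ball of radius $\eps\in(0,1]$ in $\mfM$ contains a closed ball of radius $c_*\eps^7$ whose elements all lie in $\mfG$ and satisfy $\beta_n\le2^{-\lfloor n/N(\eps/4)\rfloor}$ for all $n$.
\item[(iii)] For every $\mS\in\mfG$ there is $C<\infty$ such that $\sup_t\Dtv(\pi_t,\pi_t')\le C\,\DM(\mS,\mS')$ for all $\mS'\in\mfM$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mS\in\mfG$. Lemma \ref{lmStandard}(ii) gives $\sup_n\Gamma_n\le\exp(\gamma^{-1}\sum_{j\ge0}\beta_j)<\infty$. Hence $\beta_N\Gamma_N\le\frac18$ for some $N$, and Lemma \ref{lmOpen} shows that a ball around $\mS$ lies in $\mfG$. It also gives (iii) inside that ball. Outside the ball, (iii) follows from $\Dtv\le1$.

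It remains to prove (ii), which implies density. Let $\mS\in\mfM$ be the centre of the given ball. Choose $x_t^*$ with $g_t(x_t^*)\ge\frac12\|g_t\|$ and define $\mS^\circ=\{\pi_0,\kappa^\circ,g^\circ\}$ by
\[
\kappa_t^\circ(\cdot|x)=\Bigl(1-\frac\eps4\Bigr)\kappa_t(\cdot|x)+\frac\eps4\,\delta_{x_t^*},
\qquad g_t^\circ=g_t+\frac\eps4 .
\]
Then $\DM(\mS,\mS^\circ)\le\eps/2$. Also $Q_t^\circ1\ge\frac\eps8\|g_t\|+\frac\eps4\ge\frac\eps8(1+\|g_t^\circ\|)$, so $\gamma(\mS^\circ)\ge\eps/8$.

Apply Corollary \ref{coWindow} to $\mS^\circ$ with $\eps/4$ in place of $\eps$, and put $N=N(\eps/4)$. The resulting model $\tilde\mS$ lies within $3\eps/4$ of $\mS$ and satisfies
\[
\gamma(\tilde\mS)\ge\frac\eps8,\qquad
\Gamma_N(\tilde\mS)\le\frac{16N(1+\log N)}{\eps},\qquad
\beta_N(\tilde\mS)\Gamma_N(\tilde\mS)\le\frac18 .
\]
Lemma \ref{lmOpen} therefore applies on the ball around $\tilde\mS$ of radius $2^{-17}\eps^3N^{-3}(1+\log N)^{-2}$. Since $N=\lceil400\eps^{-1}\log(4/\eps)\rceil$, this radius is at least $c_*\eps^7$ for some absolute constant $c_*\in(0,\frac14]$.
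\end{proof}

\section{Examples: the limits of stable approximation}\label{sExamples}

\subsection{The optimal rate and forgetting time}

In this subsection $\mX=\{0,1,2,\ldots\}$. The best forgetting that a perturbation of size $\eps\in(0,1)$ can guarantee after $n$ steps is
\[
b_n(\eps)=\sup_{\mS\in\mfM}\ \inf\bigl\{\beta_n(\mS'):\ \mS'\text{ is proper and }\DM(\mS,\mS')\le\eps\bigr\}.
\]
The infimum allows arbitrary changes of the kernels and potentials. Write $\ell=\log(1/\eps)$ and, for small $\eps$,
\[
n_-=\Bigl\lfloor\frac{\ell-2\log\ell}{\eps}\Bigr\rfloor,
\qquad
n_+=\Bigl\lceil\frac{\ell+5\log\ell}{\eps}\Bigr\rceil .
\]

If the potentials are constant, any reset with probability $\eps$ gives $\beta_n\le(1-\eps)^n$, and the forgetting time is $O(\eps^{-1})$. The following model needs an extra factor $\ell$. The signal does not move, and the state $t$ receives a reward at time $t$ which is withdrawn at time $t+1$. To be precise, let $K=1/(\eps\ell)$, let $v_t(x)=K$ if $x=t$ and $v_t(x)=1$ otherwise, and put
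\begin{equation}\label{eqSpike}
\pi_0=\delta_0,\qquad\kappa_t(\cdot|x)=\delta_x,\qquad g_t=\frac K\eps\,\frac{v_t}{v_{t-1}} .
\end{equation}

\begin{proposition}\label{prSpike}
As $\eps\to0$, we have $\beta_{n_-}(\mS')\ge1-O(1/\ell)$, uniformly over all models $\mS'$ within distance $\eps$ of the model \eqref{eqSpike}.
\end{proposition}

\begin{proof}
See Appendix \ref{apSpike}.
\end{proof}

\begin{theorem}\label{thSharp}
For every $\eps\in(0,1)$ we have $\lim_{n\to\infty}b_n(\eps)^{1/n}=1-\eps$. Moreover,
\[
\lim_{\eps\to0}b_{n_-}(\eps)=1\qquad\text{and}\qquad\lim_{\eps\to0}b_{n_+}(\eps)=0 .
\]
\end{theorem}

\begin{proof}
Since $\theta$ is arbitrary in \eqref{eqIntro}, we have $\limsup_nb_n(\eps)^{1/n}\le1-\eps$. For the lower bound, take $\kappa_t(\cdot|x)=\delta_x$ and $g_t\equiv G>1$. Every $\mS'$ within distance $\eps$ of this model satisfies
\[
\Phi_{n|0}'(\delta_x)(\{x\})\ge\Bigl((1-\eps)\frac{G-\eps}{G+\eps}\Bigr)^n\quad\text{for all }x,
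\]
whereas $\Phi_{n|0}'(\delta_0)(\{x\})\to0$ as $x\to\infty$. Letting $G\to\infty$ gives $b_n(\eps)\ge(1-\eps)^n$.

The limit at $n_-$ follows from Proposition \ref{prSpike}. For $n_+$, take $\theta=1/\ell$ in \eqref{eqIntro}. The prefactor is $O(\ell^4/\eps)$, and the exponential factor is at most $\exp\{-(1-1/\ell)(\ell+5\log\ell)\}=O(\eps\ell^{-5})$. Hence $b_{n_+}(\eps)=O(1/\ell)$.
\end{proof}

\subsection{Future observations are necessary}

Now let $\mX$ be the set of binary sequences $x=(x(1),x(2),\ldots)$, identified with the Cantor set. Let $\pi_0$ be the law of independent fair bits and let $\kappa_t(\cdot|x)=\delta_x$. At time $t$ we observe the bit $x(t)$, flipped with probability $\frac14$. An observation sequence $y$ thus defines a model $\mS(y)$ with
\[
g_t(x)=\tfrac34\ \text{ if }x(t)=y_t,\qquad g_t(x)=\tfrac14\ \text{ otherwise}.
\]
The observations generated by this system are independent fair bits.

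\begin{proposition}\label{prLook}
Let $N\ge1$ and $0<\eps\le1/(30N)$. For each $y$, let $\mS'(y)$ be a model within distance $\eps$ of $\mS(y)$. Assume that $\kappa_t'$ and $g_t'$ depend on $y$ only through $y_1,\ldots,y_{t+N-1}$. Then $\mS'(y)$ is unstable for almost every $y$.
\end{proposition}

\begin{proof}
See Appendix \ref{apLook}.
\end{proof}

So the window in Corollary \ref{coWindow} is optimal up to a logarithmic factor. The case $N=1$ covers every causal scheme, and in particular mixing the kernels with a fixed measure.

\section{Uniform approximation over time}\label{sUniform}

Theorem \ref{thMain} does not assert that $\tilde\pi_t$ stays close to $\pi_t$ for all $t$. By Theorem \ref{thGeneric}(iii) it does so, as $\eps\to0$, when $\mS$ lies in the open dense set $\mfG$. For general $\mS$, no construction can guarantee it.

\begin{proposition}\label{prNo}
Let $\mX=\{0,1\}$, $\pi_0=\delta_0$, $\kappa_t(\cdot|x)=\delta_x$ and $g_t(x)=1+x$. There is no stable model $\mS'$ with $\DM(\mS,\mS')\le0.1$ and $\sup_t\Dtv(\pi_t,\pi_t')\le0.1$.
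\end{proposition}

\begin{proof}
Suppose that $\mS'$ is such a model. Since $\pi_t=\delta_0$, we have $\xi_{t+1}'(\{1\})\le0.2$, and so $(Q_{t+1}'1,\pi_t')\le1.3$. Stability and \eqref{eqFK} then give $\limsup_th_{0,t}'(1)^{1/t}\le1.3$. However, the path that stays at $1$ shows that $h_{0,t}'(1)\ge(0.9\times1.9)^t=1.71^t$.
\end{proof}

We now give two settings in which the error can be made exactly zero. Both use $\mS^\eps=\mS[\eps,\pi]$, whose kernels are
\[
\kappa_t^\eps(\cdot|x)=(1-\eps)\kappa_t(\cdot|x)+\eps\,\xi_t .
\]
These depend only on past observations, and $\DM(\mS,\mS^\eps)\le\eps$. By Lemma \ref{lmSelf}, $\pi_t^\eps=\pi_t$ for all $t$.

\begin{theorem}\label{thRandom}
Let the signal have initial law $\pi_0$ and arbitrary kernels $\kappa_t$. Assume that, given the signal, the $Y_t$ are independent with densities $g_t(\cdot|X_t)$ with respect to a $\sigma$-finite measure $\lambda$, where $g_t(y|x)$ is jointly measurable and bounded in $x$ for each $t$ and $y$. Let $\mS$ be the random model with potentials $g_t(Y_t|\cdot)$. Then, for all $\eps\in(0,1)$, all deterministic $\mu\in\mP(\mX)$ and all $R>0$,
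\[
\E\,\Dtv\bigl(\Phi_{t|0}^\eps(\mu),\pi_t\bigr)\le(1-\eps)^t
\quad\text{and}\quad
\Prob\Bigl(\sup_{t\ge0}\frac{\Dtv(\Phi_{t|0}^\eps(\mu),\pi_t)}{(1-\eps)^t}>R\Bigr)\le\frac1R .
\]
\end{theorem}

\begin{proof}
Let $\mG_t=\sigma(Y_1,\ldots,Y_t)$. Given $\mG_t$, the observation $Y_{t+1}$ has density $p(y)=(g_{t+1}(y|\cdot),\xi_{t+1})$. In particular $\mS\in\mfM$ almost surely. We use the notation of Lemma \ref{lmSelf} with $s=0$ and $q=1-\eps$. If $L_t=0$, then $L_{t+1}=0$. Otherwise \eqref{eqFK} gives
\[
\E[L_{t+1}|\mG_t]=L_t\int_{\{p>0\}}\bigl(g_{t+1}(y|\cdot),\kappa_{t+1}\Phi_{t|0}(\mu)\bigr)\lambda(dy)\le L_t .
\]
From the definition of $Z_t$ we have $Z_{t+1}=b+q^{t+1}L_{t+1}$, where $b=Z_t-q^{t+1}L_t$ is positive and $\mG_t$-measurable. The function $\psi(x)=x/(b+q^{t+1}x)$ is concave and increasing on $[0,\infty)$. By Jensen's inequality,
\[
\E\Bigl[\frac{L_{t+1}}{Z_{t+1}}\Big|\mG_t\Bigr]=\E[\psi(L_{t+1})|\mG_t]\le\psi(L_t)=\frac{L_t}{Z_t}.
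\]
Thus $q^{-t}W_t=L_t/Z_t$ is a non-negative supermartingale starting at $1$. By \eqref{eqMixture}, $\Dtv(\Phi_{t|0}^\eps(\mu),\pi_t)\le W_t$. The first claim follows by taking expectations, and the second by the maximal inequality for non-negative supermartingales.
\end{proof}

The exceptional null set in Theorem \ref{thRandom} may depend on $\mu$. Proposition \ref{prLook} shows that this dependence cannot be removed.

For fixed observations, the relevant quantity is
\[
\Lambda(\mS)=\limsup_{n\to\infty}\frac1n\log\sup_{s\ge0}H_{s,s+n}\in[0,\infty].
\]

\begin{theorem}\label{thFixed}
For $\mS\in\mfM$, consider the following statements.
\begin{itemize}
\item[(a)] $\Lambda(\mS)=0$.
\item[(b)] $\mS^\eps$ is UES for every $\eps\in(0,1)$.
\item[(c)] For every $\eps\in(0,1)$ there is a UES model $\mS'=\{\pi_0,\kappa',g\}$ with $\kappa_t'\ge(1-\eps)\kappa_t$ for all $t$ and $\sup_t\Dtv(\pi_t,\pi_t')\le\eps$.
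\end{itemize}
Then (a) implies (b), and (b) implies (c). If $c_0:=\inf_t(g_t,\xi_t)/\|g_t\|>0$, the three statements are equivalent.
\end{theorem}

\begin{proof}
Keeping only the term $r=s$ in \eqref{eqSelfBound} gives $\beta_n(\mS^\eps)\le\eps^{-1}(1-\eps)^n\sup_sH_{s,s+n}$. So (a) implies (b). Taking $\mS'=\mS^\eps$ shows that (b) implies (c).

Let $\mS'$ be as in (c). For $r\ge s$ and $x\in\mX$ we have $\Dtv(\kappa_{r+1}'\Phi_{r|s}'(\delta_x),\xi_{r+1})\le\beta_{r-s}(\mS')+2\eps$. If $c_0>0$, then \eqref{eqFK} gives
\[
(1-\eps)^nh_{s,s+n}(x)\le h_{s,s+n}'(x)\le(h_{s,s+n},\pi_s)\prod_{j=0}^{n-1}\Bigl(1+\frac{\beta_j(\mS')+2\eps}{c_0}\Bigr).
\]
Hence $\Lambda(\mS)\le2\eps/c_0-\log(1-\eps)$. Letting $\eps\to0$ proves (a).
\end{proof}

\section{Conclusions}\label{sConclusions}

Among state space models with bounded potentials and fixed observations, uniform exponential stability holds on an open dense set for the uniform metric. Every model can be stabilised by a small change of its kernels alone, and we have determined the worst-case rate and, to first order, the worst-case forgetting time. The general construction uses future observations, which cannot be avoided. It also uses near-maximisers of likelihood functions, and we make no claim about the cost of computing them. We have not determined whether the logarithm in the window of Corollary \ref{coWindow} is needed, or the best exponent in Theorem \ref{thGeneric}(ii).

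\appendix

\section{Proof of Lemma \ref{lmOpen}}\label{apOpen}

Note that $\gamma\le1$, and that $1\le\Gamma<\infty$ by Lemma \ref{lmStandard}(ii). Put $\zeta=2\eta/\gamma$, so that $N\zeta\Gamma\le\frac1{32}$. For $\|f\|\le1$ we have, pointwise,
\begin{equation}\label{eqOneStep}
|Q_t'f-Q_tf|\le\eta+2\eta\|g_t\|\le\zeta\,Q_t1 .
\end{equation}
In particular $Q_t'1\ge\frac12Q_t1$. Since $\|g_t'\|\le\|g_t\|+1$, it follows that $\gamma(\mS')\ge\gamma/4$.

Let $\Delta_m=(1+\zeta\Gamma)^m-1$. We claim that
\begin{equation}\label{eqMultiStep}
|Q_{s,t}'f-Q_{s,t}f|\le\Delta_m\,h_{s,t}\qquad\text{for }\|f\|\le1\text{ and }m=t-s\le N .
\end{equation}
This is trivial for $m=0$. For the induction step, write
\[
Q_{s,t}'f-Q_{s,t}f=Q_{s+1}\bigl(Q_{s+1,t}'f-Q_{s+1,t}f\bigr)+(Q_{s+1}'-Q_{s+1})Q_{s+1,t}'f .
\]
The first term is at most $\Delta_{m-1}h_{s,t}$ in absolute value. By \eqref{eqOneStep}, the second is at most
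\[
\zeta(1+\Delta_{m-1})\|h_{s+1,t}\|\,Q_{s+1}1\le\zeta\Gamma(1+\Delta_{m-1})\,h_{s,t}.
\]
The two bounds add up to $\Delta_mh_{s,t}$, which proves \eqref{eqMultiStep}. For $m\le N$ we also have
\[
\Delta_m\le\Delta:=2N\zeta\Gamma=\frac{4N\Gamma\eta}{\gamma}\le\frac1{16\Gamma}.
\]

Let $t-s\le N$, $0\le f\le1$ and $c=(f,\Phi_{t|s}'(\mu))$. Since $(Q_{s,t}'(f-c),\mu)=0$, \eqref{eqMultiStep} gives
\[
\bigl|(f,\Phi_{t|s}(\mu))-c\bigr|=\frac{\bigl|\bigl((Q_{s,t}-Q_{s,t}')(f-c),\mu\bigr)\bigr|}{(h_{s,t},\mu)}\le\Delta .
\]
Thus $\Dtv(\Phi_{t|s}(\mu),\Phi_{t|s}'(\mu))\le\Delta$ for all $\mu$, and so $\beta_N(\mS')\le\beta_N(\mS)+2\Delta$. Taking $f=1$ in \eqref{eqMultiStep} gives $\Gamma_N(\mS')\le\Gamma(1+\Delta)/(1-\Delta)\le2\Gamma$. Therefore $\beta_N(\mS')\Gamma_N(\mS')\le\frac14+\frac14$, and Lemma \ref{lmStandard}(i) gives the bound on $\beta_n(\mS')$.

Finally, let $d_t=\Dtv(\pi_t,\pi_t')$. Lemma \ref{lmStandard}(i) for $\mS$ and the triangle inequality give
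\[
d_{s+N}\le\Delta+\tfrac18d_s
\qquad\text{and}\qquad
d_{s+j}\le\Delta+\Gamma d_s\quad\text{for }0\le j\le N .
\]
Since $d_0\le\eta\le\Delta$, we get $d_{kN}\le2\Delta$ for all $k$. Hence $d_t\le3\Gamma\Delta=12N\Gamma^2\eta/\gamma$ for all $t$. \qed

\section{Proof of Proposition \ref{prSpike}}\label{apSpike}

Take $\eps$ small enough that $\ell\ge2$, $K\ge1$ and $n:=n_-\ge1$. Let $\mS'$ be within distance $\eps$ of \eqref{eqSpike}. Since $g_t\ge1/\eps$, the model $\mS'$ is proper, and $\chi_t=g_t'/((1+\eps^2)g_t)$ takes its values in $[1-2\eps^2,1]$. Define
\[
M_r(x,x')=\kappa_r'(\{x'\}|x)\,\chi_r(x')\,\frac{v_{r-1}(x)}{v_{r-1}(x')} .
\]
Put $\eta=\eps+2\eps^2\le2\eps$. From $\kappa_r'(\{x\}|x)\ge1-\eps$ and $v_{r-1}\ge1$ we obtain
\begin{equation}\label{eqM}
\begin{gathered}
1-\eta\le M_r(x,x)\le1,\qquad\sum_{x'\ne x}M_r(x,x')\le\eps\,v_{r-1}(x),\\
\sum_{x'}M_r(x,x')\le1+\eps\,(v_{r-1}(x)-1).
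\end{gathered}
\end{equation}

Fix a starting time $s$ and a prior $\mu$. For $r\ge s$ let
\[
\mu_r=\Phi_{r|s}'(\mu),\qquad
\bar\mu_r=(1/v_r)\cdot\mu_r,\qquad
m_r=\bar\mu_r(\{r\}),\qquad
F_r=\bar\mu_r(\{x:x>r\}).
\]
Then
\begin{equation}\label{eqMass}
\mu_r(\{r\})=\frac{Km_r}{1-m_r+Km_r}\in\Bigl[\frac{Km_r}{1+Km_r},\ Km_r\Bigr].
\end{equation}
The filter recursion reads $z_r\bar\mu_r(\{x'\})=\sum_x\bar\mu_{r-1}(\{x\})M_r(x,x')$, where $z_r$ is a normalising constant. By \eqref{eqM} and $\eps K=1/\ell$, we have $1-\eta\le z_r\le1+m_{r-1}/\ell$. Summing the recursion over $x'\ge r$ and separating the diagonal terms gives
\[
F_r+m_r-\eta\le z_r(F_r+m_r)\le F_{r-1}+\eps\,(1+Km_{r-1}).
\]
Hence $F_r+m_r\le F_{r-1}+3\eps+\frac12m_{r-1}$. We sum this over $r=s+1,\ldots,t$ and use $F_s+m_s\le1$ to obtain
\begin{equation}\label{eqBudget}
\sum_{r=s}^tm_r\le2+6\eps(t-s).
\end{equation}

First apply \eqref{eqBudget} with $s=0$ and $\mu=\delta_0$. It shows that $m_t\le7\eps$ for infinitely many $t$. Fix such a $t\ge n$ and let $\nu=\Phi_{t-n|0}'(\delta_0)$. By \eqref{eqMass},
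\begin{equation}\label{eqSmallMass}
\Phi_{t|t-n}'(\nu)(\{t\})\le7/\ell .
\end{equation}
Next take $s=t-n$ and $\mu=\delta_t$. Since $\eps n\le\ell$, \eqref{eqBudget} gives $\prod_{r=s+1}^tz_r\le\exp\{(2+6\eps n)/\ell\}\le e^7$. Keeping only the path that stays at the state $t$, we find
\[
m_t\ge e^{-7}(1-\eta)^n=e^{-7}\exp\{-\eps n+O(\eps\ell)\}\ge(1-o(1))\,e^{-7}\eps\,\ell^2 .
\]
Thus $Km_t\ge(1-o(1))e^{-7}\ell$, and \eqref{eqMass} gives $\Phi_{t|t-n}'(\delta_t)(\{t\})\ge1-O(1/\ell)$. Comparing with \eqref{eqSmallMass} yields $\beta_n(\mS')\ge1-O(1/\ell)$. None of the constants depends on $\mS'$. \qed

\section{Proof of Proposition \ref{prLook}}\label{apLook}

The sequence $y$ is itself a point of $\mX$. We compare the priors $\delta_y$ and $\delta_{\mathbf 0}$, where $\mathbf 0$ is the zero sequence. The path that stays at $y$ gives
\begin{equation}\label{eqLower}
h_{0,t}'(y)\ge\bigl(\tfrac34(1-\eps)(1-\tfrac43\eps)\bigr)^t .
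\end{equation}

To bound $h_{0,t}'(\mathbf 0)$, write $\kappa_t'(\cdot|x)=(1-\eps)\delta_x+\eps P_t(\cdot|x)$. This defines a Markov kernel $P_t$, because $\kappa_t'(\{x\}|x)\ge1-\eps$. Let $y$ consist of independent fair bits, and let $J_1,J_2,\ldots$ be independent Bernoulli$(\eps)$ variables, independent of $y$. Start from $X_0=\mathbf 0$. Put $X_t=X_{t-1}$ if $J_t=0$, and draw $X_t$ from $P_t(\cdot|X_{t-1})$ if $J_t=1$. Let
\[
V_t=3^{-\#\{1\le r\le t\,:\,X_r(r)\ne y_r\}} .
\]
Given $y$, the chain $X$ has kernels $\kappa_t'$. Since $g_r'\le(1+4\eps)g_r$,
\begin{equation}\label{eqUpper}
h_{0,t}'(\mathbf 0)\le\bigl(\tfrac34(1+4\eps)\bigr)^t\,\E[V_t|y].
\end{equation}

Let $\mF_t$ be generated by $X_0,\ldots,X_t$ and $y_1,\ldots,y_{t+N-1}$. Then $V_t$ is $\mF_t$-measurable. By the assumption on $\kappa'$, the variables $y_{t+N},J_{t+1},\ldots,J_{t+N}$ are independent of each other and of $\mF_t$. The event
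\[
\{J_{t+1}=\cdots=J_{t+N}=0,\ \ y_{t+N}\ne X_t(t+N)\}
\]
therefore has conditional probability $\frac12(1-\eps)^N\ge\frac{29}{60}$. On this event $V_{t+N}\le V_t/3$, and in any case $V_{t+N}\le V_t$. Hence $\E V_{kN}\le(61/90)^k$. Since $61/90<0.7$, Markov's inequality and the Borel--Cantelli lemma show that, for almost every $y$, we have $\E[V_{kN}|y]\le0.7^k$ for all large $k$.

For such $y$ and $k$, \eqref{eqLower} and \eqref{eqUpper} give
\[
\frac{h_{0,kN}'(y)}{h_{0,kN}'(\mathbf 0)}\ge\Bigl(\frac{(1-7\eps)^N}{0.7}\Bigr)^k\ge\Bigl(\frac{23}{21}\Bigr)^k .
\]
On the other hand, $\frac15\le g_t'\le1$, so $\mS'(y)$ is uniformly proper. If it were stable, Lemma \ref{lmStandard}(ii) would bound the logarithm of this ratio by $o(k)$. Therefore $\mS'(y)$ is unstable. \qed

\end{document}
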